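# Bootstrap Confidence Sets with Smallest Geometric Loss

Claude

*Autonomous unpublished manuscript*

This paper determines how small a confidence set for a signal in Gaussian white noise can be, as the dimension grows and the noise level stays fixed. When the noise variance is known, one bootstrap confidence set has exact coverage probability at every signal. For every stationary ergodic signal law, its geometric loss, circumradius and volume radius are asymptotically as small as that coverage permits, even for a set designed with knowledge of the law. The smallest geometric loss is the largest distance between two coupled signals that generate the same data. It lies between $2^{1/2}$ and $2$ times the root mean squared error of the Bayes estimator. Balls attain it if and only if the signal is conditionally Gaussian given the tail of the observations. The same couplings characterize the attainable geometric losses in any separable experiment that is continuous in total variation. They also yield optimal confidence sets in finite-range inverse problems with bounded ergodic signals and a compact family of error laws.

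*Key words and phrases.* Coverage probability, geometric loss, coupling, compound decision, resampling center.

## 1. Introduction

A regularized estimator improves on least squares by exploiting structure in the unknown parameter, such as sparsity, smoothness or repetition. A confidence set has a harder task. It should shrink when structure is present, yet keep its coverage probability when the structure is absent or of an unforeseen kind. The usual construction centers a ball at a regularized estimator and takes the radius from an estimate of loss. This fixes both the shape of the set and the kind of structure it can use. We ask what can be achieved when neither is fixed.

Our main model is that of Beran (1994). The observation is $X_n=\xi_n+E_n$, where $\xi_n$ is an arbitrary point of $R^n$ and $E_n$ is $N(0,\sigma^2I_n)$. We take $\sigma=1$, and return to unknown error distributions in Section 3. Beran measured the error of a confidence set $C$ by its *geometric loss*

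$$GL_n(C,\xi_n)=n^{-1/2}\sup_{t\in C}|t-\xi_n|. \tag{1.1}$$

The classical ball about $X_n$ has limiting geometric loss 2. Beran considered estimators that retain a bounded number of intervals of coordinates. His ball, centered at the estimator selected by the bootstrap, has limiting geometric loss equal to twice the square root of the best limiting risk in that class. The resampling center had to be shrunk by just the right amount, because the two obvious centers fail.

How small can the geometric loss be, among all confidence sets? Is a ball the right shape? Can one set be best for many kinds of structure at once? Can one resampling center serve a much wider class of candidate estimators?

Earlier work has concentrated on balls. Stein (1962), Beran and Dümbgen (1998) and Genovese and Wasserman (2005) studied various centers. Li (1989), Baraud (2004), Cai and Low (2006) and Robins and van der Vaart (2006) found the rates at which uniformly valid sets can shrink. Nickl and Szabó (2016) obtained a sharp adaptive ball under self-similarity. In point estimation much more is known. The Bayes risk of an unknown signal law is attainable in the compound problem (Robbins 1951; Jiang and Zhang 2009) and for stationary signals (Weissman et al. 2005; Sivaramakrishnan and Weissman 2008). We know of no corresponding exact result for the geometric loss or diameter of confidence sets.

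Section 2 introduces *twins*, which are two random parameters that both generate the same observation. In a general experiment, twins turn out to be the only obstacle to small geometric loss. For a stationary signal law $P$, the largest mean squared distance between twins is a constant $\gamma(P)$. We compute it for independent components and characterize the laws for which balls are optimal.

Section 3 constructs a bootstrap confidence set that has exact coverage on all of $R^n$ and attains $\gamma^{1/2}(P)$ for every ergodic $P$, without moment or mixing conditions. No set does better, even one that knows $P$ and has correct coverage only on average over $P$. For example, let the components of $\xi_n$ be independent and equal to $\pm3$ with equal probability. The classical ball and Beran's ball then have limiting geometric loss 2, while the optimum is about $0.31$. Section 3 also treats fixed signals, resampling centers and inverse problems. The limit theorems are of first order: they give no rate of convergence, and we do not claim that optimization over the set is computationally easy. Proofs are in Section 4.

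## 2. Twins and Geometric Loss

This section identifies the smallest geometric loss, first in a general experiment and then for stationary signals. Throughout, a confidence set is required to make the coverage event and the measures of size jointly measurable in the parameter and the data. The empty set has size zero.

Let $\{P_\theta:\theta\in\Theta\}$ be an experiment, and let $d$ be a metric on $\Theta$. A *twin* is a random triple $(\theta,\theta',X)$ such that $X$ has conditional distribution $P_\theta$ given $\theta$, and conditional distribution $P_{\theta'}$ given $\theta'$. Let $r(\theta)$ be the geometric loss that we hope to attain at $\theta$. Define

$$\beta(r)=\inf_C\sup_\theta P_\theta\Big[\theta\notin C\ \text{ or }\ \sup_{t\in C}d(t,\theta)>r(\theta)\Big], \tag{2.1}$$

$$\kappa(r)=\sup\Pr\big[d(\theta,\theta')>\min\{r(\theta),r(\theta')\}\big]. \tag{2.2}$$

The infimum in (2.1) is over all confidence sets, and the supremum in (2.2) is over all twins.

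**Theorem 2.1** *Suppose that $(\Theta,d)$ is separable, that $\theta\mapsto P_\theta$ is continuous in total variation, and that $r:\Theta\to[0,\infty)$ is continuous. Then*

$$\kappa(r)/2\le\beta(r)\le\kappa(r). \tag{2.3}$$

In a sequence of such experiments, the geometric losses $r_n(\theta)$ are therefore attainable with error probability tending to zero if and only if $\kappa(r_n)\to0$. No constant is lost in $r_n$. Because $r_n$ may vary with $\theta$, the criterion covers adaptation.

The first inequality in (2.3) is a form of the testing argument of Le Cam (1973). For linear functionals, Donoho and Liu (1991) proved a converse to that argument up to constants. The second inequality needs no linearity or convexity. It holds because a bound on geometric loss constrains the points of a confidence set only two at a time.

Now let $\eta=(\eta_j)$ be a two-sided stationary real process with law $P$. Let $Z$ be an independent sequence of i.i.d. $N(0,1)$ variables, and put $Y=\eta+Z$. A *stationary twin* for $P$ is a stationary process $(\eta,\eta',Y)$ in which $(\eta',Y)$ has the same law as $(\eta,Y)$. Define

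$$\gamma(P)=\sup E(\eta_0-\eta_0')^2,\qquad \rho(P)=E\,\mathrm{Var}(\eta_0\mid Y), \tag{2.4}$$

the supremum being over stationary twins. Both are finite because $\eta_0=Y_0-Z_0$. The second is the Bayes risk per coordinate.

To describe volume, let $I_k$ be the mutual information between $(Z_1,\ldots,Z_k)$ and $(Y_1,\ldots,Y_k)$. Independence of the $Z_j$ makes $I_k$ superadditive, so we may define

$$I(P)=\lim_k I_k/k=\sup_kI_k/k\in[0,\infty]. \tag{2.5}$$

For a distribution $G$ on the line, let $q_y$ be the quantile function of $\eta_0$ given $Y_0=y$, when $\eta_0$ has distribution $G$. Put

$$\gamma_1(G)=E\int_0^1[q_{Y_0}(v)-q_{Y_0}(1-v)]^2\,dv. \tag{2.6}$$

Let $\mathcal T=\bigcap_k\sigma(Y_j:|j|>k)$ be the two-sided tail field of the observations. Degenerate normal laws count as Gaussian.

**Theorem 2.2** *Let $P$ be stationary, with one-dimensional marginal $G$. The supremum in (2.4) is attained, and the following hold.*

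*(a) $2\rho(P)\le\gamma(P)\le4\rho(P)$.*

*(b) $\gamma(P)\le\gamma_1(G)$, with equality if the $\eta_j$ are independent.*

*(c) $\gamma(P)=4\rho(P)$ if and only if the conditional law of $\eta$ given $\mathcal T$ is almost surely Gaussian.*

**Remarks.** Section 3 shows that, for ergodic $P$, the best limiting geometric loss is $\gamma^{1/2}(P)$ among all sets and $2\rho^{1/2}(P)$ among balls. For independent components $\mathcal T$ is trivial, so balls are optimal only when $G$ is normal. If $\eta_0$ is bounded, nonnegative or discrete, part (c) shows that balls are optimal only when $\rho(P)=0$.

If $G$ is uniform on $\{-a,a\}$, then (2.6) equals $8a^2\Phi(-a)$. This gives the example in Section 1. If $G$ puts mass $\epsilon$ at a fixed $a\neq 0$ and the rest at zero, then $\gamma/\rho\to2$ for independent components as $\epsilon\to0$. Both constants in (a) are thus sharp.

If $P$ has zero entropy, as for almost periodic signals, then $\gamma(P)=0$. This is the filtering argument of Furstenberg (1967). The pair $(\eta,\eta')$ has zero entropy, so his disjointness theorem makes it independent of the i.i.d. process $Z$. Hence $1=E(Y_0-\eta_0')^2=1+E(\eta_0-\eta_0')^2$.

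## 3. Bootstrap Confidence Sets

Our confidence set accepts $t$ when the residuals $X_n-t$ resemble white noise that is independent of $t$. Confidence regions defined through residuals appear in Davies, Kovac and Meise (2009), where the residuals are tested through their sums over intervals. Donoho (2002) related residual fitting to posterior sampling. Here we test the whole local joint distribution of signal and residuals, with a characteristic-function statistic of the type used by Baringhaus and Henze (1988).

Extend vectors in $R^n$ periodically, and write $t_j^k=(t_j,\ldots,t_{j+k-1})$. For $t,e\in R^n$, $w\in R$ and $u,v\in R^k$, let

$$\Delta_{n,k}(w,u,v)=n^{-1}\sum_{j=1}^n\exp\{\mathrm i(wj/n+u\cdot t_j^k)\}\big[\exp(\mathrm i\,v\cdot e_j^k)-\exp(-|v|^2/2)\big]. \tag{3.1}$$

With $N_{2k+1}$ denoting the standard normal distribution of $(w,u,v)$, put

$$T_n(t,e)=(n^{-1}|e|^2-1)^2+\sum_{k=1}^n2^{-k}\int|\Delta_{n,k}|^2\,dN_{2k+1}. \tag{3.2}$$

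Each integral is a finite sum of Gaussian kernels.

Fix $0<\alpha<1$. Draw $X_n^*$ from $N(t,I_n)$, and let $c_n(t)$ be the $\alpha$th quantile of $T_n(t,X_n^*-t)$. The *bootstrap residual confidence set* is

$$C_{n,B}=\{t\in R^n:T_n(t,X_n-t)\le c_n(t)\}. \tag{3.3}$$

We prove the size bounds for a larger set. Choose any $\epsilon_n\to0$ such that $n\epsilon_n\to\infty$, and let

$$D_n=\{t\in R^n:T_n(t,X_n-t)\le\epsilon_n\}. \tag{3.4}$$

Besides geometric loss, we consider the diameter, the circumradius and the volume radius. With $B_n$ the unit ball, these are

$$\begin{aligned}DM_n(C)&=n^{-1/2}\sup_{s,t\in C}|s-t|,\\ CR_n(C)&=\inf_{y\in R^n}GL_n(C,y),\\ VR_n(C)&=n^{-1/2}[\mathrm{vol}(C)/\mathrm{vol}(B_n)]^{1/n}.\end{aligned} \tag{3.5}$$

Let $S$ be the shift on two-sided sequences. The *empirical law* of $\xi_n$ is the distribution of $S^j\xi_n$ when $j$ is uniform on $\{1,\ldots,n\}$. We need one condition.

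**E.** The empirical law of $\xi_n$ converges weakly, in the product topology, to a law $P$.

The limit $P$ is stationary. Condition E holds for almost every path of a stationary ergodic process. Any signal sequence whose coordinates have tight empirical distributions satisfies it along subsequences.

**Theorem 3.1** *For every $n$ and every $\xi_n\in R^n$,*

$$\Pr(\xi_n\in C_{n,B})=\alpha,\qquad\Pr(\xi_n\in D_n)\ge1-5/(n\epsilon_n). \tag{3.6}$$

*If $n\epsilon_n\ge5/(1-\alpha)$, then $C_{n,B}\subset D_n$. Under Condition E,*

$$\begin{aligned}\max\{GL_n(D_n,\xi_n),DM_n(D_n)\}&\le\gamma^{1/2}(P)+o_p(1),\\ CR_n(D_n)&\le\rho^{1/2}(P)+o_p(1),\\ VR_n(D_n)&\le e^{-I(P)}+o_p(1).\end{aligned} \tag{3.7}$$

The next theorem shows that none of these constants can be improved.

**Theorem 3.2** *Let $\xi_n=(\eta_1,\ldots,\eta_n)$, where $\eta$ has a stationary ergodic law $P$. Compute probabilities over both signal and noise. Let $C_n$ be any confidence sets, possibly depending on $P$, such that $\liminf\Pr(\xi_n\in C_n)\ge\alpha$. For every $\delta>0$, each of the events*

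$$GL_n(C_n,\xi_n)\ge\gamma^{1/2}(P)-\delta,\quad CR_n(C_n)\ge\rho^{1/2}(P)-\delta,\quad VR_n(C_n)\ge e^{-I(P)}-\delta \tag{3.8}$$

*has probability at least $\alpha-o(1)$. The event $DM_n(C_n)\ge\gamma^{1/2}(P)-\delta$ has probability at least $2\alpha-1-o(1)$. If the $C_n$ are balls, then $\gamma^{1/2}(P)$ in (3.8) may be replaced by $2\rho^{1/2}(P)$.*

The probability $\alpha$ cannot be increased in general, because a confidence set may be empty with probability $1-\alpha$. For $D_n$ itself the coverage tends to one, so under an ergodic law all four sizes converge in probability to the constants in (3.7). To first order, neither ignorance of $P$ nor exact coverage on all of $R^n$ costs anything.

For a fixed signal, a lower bound must exclude sets that simply guess $\xi_n$. The customary restriction in compound decision theory is equivariance: $C_n(\pi x)=\pi C_n(x)$ for every permutation $\pi$ of the coordinates. An equivariant competitor may still know all the values in $\xi_n$, though not their order.

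**Theorem 3.3** *Suppose that the empirical distribution of the coordinates of the nonrandom vector $\xi_n$ converges weakly to $G$. Let $C_n$ be permutation equivariant, with $\Pr(\xi_n\in C_n)\ge\alpha$. Then, for every $\delta>0$,*

$$\liminf_{n\to\infty}\Pr[GL_n(C_n,\xi_n)\ge\gamma_1^{1/2}(G)-\delta]\ge\alpha. \tag{3.9}$$

*By contrast, $GL_n(D_n,\xi_n)\le\gamma_1^{1/2}(G)+o_p(1)$.*

**Remarks.** The smallest ball containing $D_n$ has geometric loss at most $2\rho^{1/2}(P)+o_p(1)$, so it is optimal among balls for ergodic $P$. Its center is a universal denoiser in the sense of the papers cited in Section 1. Under Beran's conditions, with unit variance, the geometric loss of $D_n$ is asymptotically no larger than that of his ball. This is shown after the proof of Theorem 3.1.

The theorems also give minimax constants. On the set $n^{-1}\sum_j|\xi_{n,j}|^p\le c$, where $p,c>0$, a subsequence argument bounds $GL_n^2(D_n,\xi_n)$ uniformly by

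$$\sup\Big\{\gamma_1(G):\int|y|^pdG(y)\le c\Big\}+o_p(1).$$

Theorem 3.2, applied to independent components with $p$th moment less than $c$, gives the matching lower bound. The strict inequality loses nothing, since $\gamma_1((1-\epsilon)G+\epsilon\delta_0)\ge(1-\epsilon)\gamma_1(G)$.

Suppose that $\sigma$ is unknown, but that a confidence interval shrinking to $\sigma$ in probability is available. Build (3.3) for each noise level $s$ in the interval, and take the union. Coverage falls below $\alpha$ by at most the error probability of the interval. As $s\to\sigma$, the resulting change in $T_n^{1/2}$ tends to zero uniformly in $(n,t,e)$. The union therefore lies in $D_n$ with probability tending to one, for suitable $\epsilon_n$, and (3.7) persists.

We turn to the choice of resampling center. Fix $k$, $m$ and $M$, and consider estimators with components

$$\hat\xi_{n,j}(g)=g(j/n,X_{n,j-k},\ldots,X_{n,j+k}). \tag{3.10}$$

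Let $\mathcal G$ consist of all measurable $g$ such that $|g(s,x)|\le M(1+|x|)$ and $s\mapsto g(s,\cdot)$ is constant on each of at most $m$ intervals partitioning $[0,1]$. For suitable $m$ and $M$, this class contains Beran's candidates, hard thresholding at every level, and all keep-or-kill rules based on a window of $2k+1$ observations. No continuity in $x$ is assumed. Let $R_n(g,t)$ be the expectation of $n^{-1}|\hat\xi_n(g)-t|^2$ under $N(t,I_n)$. This is the bootstrap risk with center $t$.

**Theorem 3.4** *Suppose that the squared coordinates of $\xi_n$ are uniformly integrable under their empirical distributions. Then*

$$\operatorname*{plim}_{n\to\infty}\ \sup_{t\in D_n}\ \sup_{g\in\mathcal G}|R_n(g,t)-R_n(g,\xi_n)|=0. \tag{3.11}$$

A minimizer of $T_n(t,X_n-t)$ belongs to $D_n$ with probability tending to one. It is thus a single resampling center that estimates the risks of all these candidates consistently. The naive center $t=X_n$ is excluded because its residuals vanish.

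Finally, consider an inverse problem with unknown error distribution:

$$X_{n,j}=h(\xi_{n,j},\ldots,\xi_{n,j+l})+E_{n,j},\qquad1\le j\le n. \tag{3.12}$$

Here $l$ is fixed, the $n+l$ signal components lie in a compact set $K\subset R^q$, and $h$ is a known continuous real function. The errors are i.i.d. with a law $F$ in a weakly compact family $\mathcal F$. The model permits blurring, nonlinear sensors, and more parameters than observations. No identifiability is assumed.

Define $T_{n,F}$ from (3.2) by dropping the first term, taking $u\in R^{qk}$, and replacing $\exp(-|v|^2/2)$ by the characteristic function of $F^k$. Form the windows from $(t_1,\ldots,t_n)$ and the residuals $e_j=X_{n,j}-h(t_j,\ldots,t_{j+l})$. Let $C_{n,I}$ consist of those $t\in K^{n+l}$ for which $T_{n,F}\le3/[n(1-\alpha)]$ for some $F\in\mathcal F$.

Let $(\eta,Y)$ be the stationary version of (3.12), with signal law $P$ and error law $F$. Call a stationary extension $(\eta,\eta',Y)$ *admissible* if $\eta'$ is $K$-valued and the residuals $Y_j-h(\eta_j',\ldots,\eta'_{j+l})$ are i.i.d., have a law in $\mathcal F$, and are independent of $\eta'$. Let $\gamma(P,F)$ be the supremum of $E|\eta_0-\eta_0'|^2$ over admissible extensions.

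**Theorem 3.5** *In model (3.12), $C_{n,I}$ has coverage probability at least $\alpha$ throughout $K^{n+l}\times\mathcal F$. If the signal is drawn from a stationary ergodic law $P$ and the error law is $F$, then*

$$GL_n(C_{n,I},\xi_n)\le\gamma^{1/2}(P,F)+o_p(1). \tag{3.13}$$

*For any $C_n$ with the same coverage property and any $\delta>0$, the event $GL_n(C_n,\xi_n)\ge\gamma^{1/2}(P,F)-\delta$ has probability at least $\alpha-o(1)$.*

## 4. Proofs

The first lemma turns points of the confidence set into twins. The second is used in the lower bound for balls. We write $\phi_n$ for the standard normal density on $R^n$.

**Lemma 1** *Let $x_n,t_n,t_n'\in R^n$ be nonrandom. Suppose that $T_n(t_n,x_n-t_n)\to0$, that $T_n(t_n',x_n-t_n')\to0$, and that the coordinates of $t_n$ have tight empirical distributions. Then the empirical laws of $(j/n,S^jt_n,S^jt_n',S^jx_n)$ are tight. In every subsequential limit $(U,\eta,\eta',Y)$:*

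*(i) $(\eta,\eta',Y)$ is stationary;*

*(ii) $Y-\eta$ is i.i.d. $N(0,1)$ and independent of $(U,\eta)$;*

*(iii) $(U,\eta',Y)$ has the same law as $(U,\eta,Y)$.*

*The squared coordinates of $x_n-t_n$ and $x_n-t_n'$ are uniformly integrable.*

*Proof.* The first term of (3.2) forces both residual vectors to have mean square tending to one. This gives tightness. Replacing $j$ by $j+1$ changes $j/n$ by $1/n$, except at one index. The limit law is therefore invariant under shifting the three sequences with $U$ held fixed, which gives (i).

Along a convergent subsequence, $\Delta_{n,k}$ for $(t_n,x_n-t_n)$ converges pointwise and boundedly to

$$E\exp\{\mathrm i(wU+u\cdot\eta_0^k)\}\big[\exp\{\mathrm i\,v\cdot(Y-\eta)_0^k\}-\exp(-|v|^2/2)\big].$$

This continuous function has zero norm in $L^2(N_{2k+1})$, so it vanishes. Since $k$ is arbitrary, shift invariance gives (ii). The same argument applies to $\eta'$.

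The characteristic function of $(U,Y_0^k)$, divided by that of the noise, now equals the characteristic function of both $(U,\eta_0^k)$ and $(U,(\eta')_0^k)$. This proves (iii). Finally, the empirical distributions of the residuals converge to $N(0,1)$ together with their second moments, which gives uniform integrability. ∎

**Lemma 2** *Let $X=\xi+Z$ in $R^n$, where $Z$ is $N(0,I_n)$ and $\xi$ is any random vector independent of $Z$. Then $A=\mathrm{Cov}(Z\mid X)$ satisfies $E\,\mathrm{tr}A^2\le5n^{3/2}$.*

*Proof.* Put $W=Z-E(Z\mid X)=E(\xi\mid X)-\xi$. Differentiating Bayes' formula shows that, for fixed $\xi$, the Jacobian of $W$ with respect to $Z$ is $A$. By Jensen's inequality, $W$ and $A$ have moments of every order. Gaussian integration by parts is therefore valid for almost every $\xi$, and gives

$$\tfrac12E[(|Z|^2-n)|W|^2]=E[Z\cdot AW]=E\,\mathrm{tr}A^2.$$

The last step conditions on $X$. Now use the Cauchy–Schwarz inequality, with $\mathrm{Var}|Z|^2=2n$ and $E|W|^4\le16E|Z|^4\le48n^2$. ∎

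**Proof of Theorem 2.1.** Say that $s$ and $t$ *conflict* if $d(s,t)>\min\{r(s),r(t)\}$. When the parameters of a twin conflict, the error event in (2.1) occurs for at least one of them. Hence $\kappa\le2\beta$.

For the converse, let $\Theta_0$ be a countable dense subset of $\Theta$. Let $p_t$, $t\in\Theta_0$, be densities with respect to a common probability measure $\lambda$. For a finite $H\subset\Theta_0$, consider measurable functions $\psi_t$, $t\in H$, such that

$$0\le\psi_t\le1,\qquad\psi_s+\psi_t\ge1\ \text{ whenever $s$ and $t$ conflict}. \tag{4.1}$$

The vectors $(E_t\psi_t)_{t\in H}$ form a compact convex set. By the minimax theorem, some prior $\pi$ on $H$ satisfies

$$b:=\min_\psi\max_tE_t\psi_t=\min_\psi\int\sum_t\pi_tp_t\psi_t\,d\lambda.$$

For each $x$, minimizing the integrand is a linear program, in which the constraints $\psi_t\le1$ are redundant. Its dual maximizes $\sum y_{st}(x)$ over nonnegative weights on unordered conflicting pairs, subject to $\sum_sy_{st}(x)\le\pi_tp_t(x)$ for each $t$. Both programs have finitely many bases, so optimal solutions can be chosen measurably. Thus $b=\int\sum y_{st}\,d\lambda$.

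Give $(\theta,\theta',X)$ density $y_{st}(x)$ at each of $(s,t,x)$ and $(t,s,x)$. Give it density $\pi_tp_t(x)-\sum_sy_{st}(x)$ at $(t,t,x)$. This is a twin with conflict probability $2b$, so $b\le\kappa/2$.

By weak-star compactness in $L^\infty(\lambda)$, there are functions $\psi_t$ for all $t\in\Theta_0$ that satisfy (4.1) and $E_t\psi_t\le\kappa/2$. After a change on a null set, (4.1) holds everywhere. We round them as in the vertex-cover algorithm of Hochbaum (1982):

$$C_0(x)=\{t\in\Theta_0:\psi_t(x)<1/2\}.$$

This set contains no conflicting pair. Conflict is an open relation, so the same is true of its closure $C(x)$. Markov's inequality gives $P_t(t\notin C_0)\le\kappa$ for $t\in\Theta_0$.

Given $\theta$, choose $t_j\to\theta$ in $\Theta_0$. Continuity in total variation yields

$$P_\theta(\theta\in C)\ge P_\theta(t_j\in C_0\text{ infinitely often})\ge\limsup_jP_\theta(t_j\in C_0)\ge1-\kappa.$$

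When $\theta\in C$, absence of conflict means that $d(t,\theta)\le r(\theta)$ for all $t\in C$. Hence $\beta\le\kappa$. ∎

**Proof of Theorem 2.2.** The laws of stationary twins form a weakly compact set. On this set $(\eta_0-\eta_0')^2$ is uniformly integrable, being the squared difference of two standard normal variables. The supremum is therefore attained.

Put $W_j=\eta_j-E(\eta_j\mid Y)$ and $W_j'=\eta_j'-E(\eta_j\mid Y)$. Then

$$E(\eta_0-\eta_0')^2=4\rho-E(W_0+W_0')^2. \tag{4.2}$$

This gives the upper bound in (a). Taking $\eta$ and $\eta'$ conditionally independent given $Y$ gives the lower bound.

In any stationary twin, $\eta_0$ and $\eta_0'$ both have conditional quantile function $q_{Y_0}$ given $Y_0$. The countermonotone coupling maximizes their expected squared difference, so $\gamma\le\gamma_1(G)$. For independent components, equality is attained by $\eta_j=q_{Y_j}(V_j)$ and $\eta_j'=q_{Y_j}(1-V_j)$, where the $V_j$ are i.i.d. uniform and independent of $Y$. This proves (b).

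By (4.2) and attainment, $\gamma=4\rho$ exactly when some stationary twin has $W'=-W$. This occurs exactly when the conditional law of $\eta$ given $Y$ is almost surely symmetric about its mean.

Assume this symmetry. Let $J=\{-k,\ldots,k\}$, and let $\mu$ be the conditional law of $\eta_J$ given $Y_{J^c}$. Since $Z_J$ is independent of $(\eta,Y_{J^c})$, the conditional law of $\eta_J$ given $Y$ is proportional to $\exp(Y_J\cdot z-|z|^2/2)\mu(dz)$. Its third central moments are the third derivatives at $Y_J$ of the smooth function

$$\Lambda(y)=\log\int\exp(y\cdot z-|z|^2/2)\,\mu(dz).$$

Given $Y_{J^c}$, the vector $Y_J$ has a positive density. Symmetry therefore makes these derivatives vanish everywhere, and $\Lambda$ is quadratic. Consequently $e^{-|z|^2/2}\mu(dz)$ is proportional to a Gaussian law. The probability measure $\mu$ then has a quadratic log-density on an affine subspace, so it is Gaussian.

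Fix a finite index set $H$ and let $k\to\infty$. By reverse martingale convergence, the conditional law of $\eta_H$ given $Y_{J^c}$ converges weakly, almost surely, to its conditional law given $\mathcal T$. A weak limit of Gaussian laws is Gaussian. This proves one half of (c).

Conversely, suppose that $\eta$ is Gaussian given $\mathcal T$. Each $Z_J$ is independent of $\sigma(\eta)\vee\mathcal T$, and hence so is $Z$. Thus $(\eta,Y)$ is jointly Gaussian given $\mathcal T$, and $\eta_H$ is Gaussian given $\mathcal T\vee\sigma(Y_J)$. These fields increase to $\sigma(Y)$. By martingale convergence, $\eta_H$ is Gaussian given $Y$, and so is conditionally symmetric. ∎

**Proof of Theorem 3.1.** The function $T_n(t,\cdot)$ is real-analytic and nonconstant. Hence $T_n(t,E_n)$ has a continuous distribution, which gives exact coverage.

When $e=E_n$, each summand in (3.1) has mean zero and variance at most one. It is independent of all but at most $2k-1$ of the summands. Therefore

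$$ET_n(t,E_n)\le n^{-1}\Big[2+\sum_{k\ge1}2^{-k}(2k-1)\Big]=5/n. \tag{4.3}$$

Markov's inequality gives the rest of (3.6), and also $c_n(t)\le5/[n(1-\alpha)]$.

The event $\xi_n\in D_n$ has probability tending to one. It therefore suffices to prove (3.7), with $o(1)$ remainders, along every nonrandom sequence $x_n$ such that $\xi_n\in D_n(x_n)$. Fix such a sequence. Lemma 1, applied to $\xi_n$ and any $t_n\in D_n(x_n)$, shows that

$$\text{the empirical law of }(t_n,x_n)\text{ converges to the law of }(\eta,Y)\text{ under }P. \tag{4.4}$$

*Diameter and geometric loss.* Take any $t_n,t_n'\in D_n(x_n)$. By (4.4), every limit of the empirical laws of $(t_n,t_n',x_n)$ is a stationary twin for $P$. The vector $t_n-t_n'$ is a difference of residuals, so its squared coordinates are uniformly integrable. Hence $\limsup n^{-1}|t_n-t_n'|^2\le\gamma(P)$. This bounds the diameter. It also bounds the geometric loss, since $\xi_n\in D_n(x_n)$.

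*Circumradius.* Given $\epsilon>0$, choose a bounded continuous function $g$ of finitely many coordinates such that

$$E[Z_0-g(Y)]^2\le\rho(P)+\epsilon^2. \tag{4.5}$$

Put $y_{n,j}=x_{n,j}-g(S^jx_n)$. For any $t_n\in D_n(x_n)$, (4.4) and uniform integrability give $n^{-1}|t_n-y_n|^2\to E[Z_0-g(Y)]^2$. Since $t_n$ and $\epsilon$ are arbitrary, the second bound follows.

*Volume.* Fix $a<I(P)$, and choose $k$ with $I_k>ka$. By the Donsker–Varadhan formula for relative entropy, some bounded continuous $f_0$ satisfies

$$Ef_0(Y_1^k,Z_1^k)-\log E\int e^{f_0(Y_1^k,z)}\phi_k(z)\,dz>ka.$$

Put $f(x,z)=f_0(x,z)-\log\int e^{f_0(x,v)}\phi_k(v)\,dv$. Then $\int e^{f(x,z)}\phi_k(z)\,dz=1$ for every $x$, and Jensen's inequality gives $Ef(Y_1^k,Z_1^k)>ka$. Define

$$F_n(x,z)=k^{-1}\sum_{j=1}^{n-k+1}f(x_j^k,z_j^k).$$

Windows whose indices agree modulo $k$ are disjoint. Hölder's inequality over the $k$ residue classes therefore gives

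$$\int e^{F_n(x,z)}\phi_n(z)\,dz\le1. \tag{4.6}$$

By (4.4), for large $n$ we have $F_n(x_n,x_n-t)\ge na$ throughout $D_n(x_n)$. On the same set, $\phi_n(x_n-t)=(2\pi e)^{-n/2}e^{o(n)}$ uniformly. Thus

$$\mathrm{vol}\,D_n(x_n)\le(2\pi e)^{n/2}e^{-na+o(n)}.$$

Since $n^{1/2}\mathrm{vol}(B_n)^{1/n}\to(2\pi e)^{1/2}$, letting $a\uparrow I(P)$ completes the proof. ∎

For the comparison with Beran's ball, let $A$ be one of his finite unions of intervals. His conditions bound $n^{-1}|\xi_n|^2$, so Lemma 1 applies along subsequences. Repeat the circumradius argument with $g$ equal to $1(U\notin A)$ times $Y_0$ truncated at $\pm M$. As $M\to\infty$, the bound for $CR_n^2$ tends to $\Pr(U\in A)+E[\eta_0^2;U\notin A]$. By Fatou's lemma, this is at most the limiting risk of the candidate $A$. Finally, $GL_n\le2CR_n$ whenever $\xi_n$ is covered.

**Proof of Theorem 3.2.** The process $(\eta,Y)$ is ergodic, because the product of an ergodic process with an i.i.d. process is ergodic. Identify $X_n$ with $Y_1^n$ and $E_n$ with $Z_1^n$.

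*Geometric loss and diameter.* Decompose a maximizing stationary twin into ergodic components. Almost every component has the same two ergodic marginals $(\eta,Y)$ and $(\eta',Y)$. It is thus a stationary twin, and almost every component must attain the maximum. Choose one, and put $\xi_n'=(\eta_1',\ldots,\eta_n')$. The ergodic theorem gives

$$n^{-1}|\xi_n-\xi_n'|^2\to\gamma(P)\quad\text{almost surely}.$$

Moreover, $\Pr(\xi_n'\in C_n)=\Pr(\xi_n\in C_n)$. The bound for geometric loss needs only $\xi_n'\in C_n$, and the bound for diameter needs both points to be covered. The stated probabilities follow.

*Circumradius and balls.* We show that every estimator $\hat\xi_n$ satisfies

$$n^{-1/2}|\hat\xi_n-\xi_n|\ge\rho^{1/2}(P)-o_p(1). \tag{4.7}$$

Let $m_n=E(E_n\mid X_n)$ and $W=E_n-m_n$. Then $\hat\xi_n-\xi_n=W+b$, where $b$ is a function of $X_n$. Let $u$ be a unit vector, also a function of $X_n$, with $b=|b|u$. Then $|W+b|^2\ge|W|^2-(u\cdot W)^2$. By Lemma 2,

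$$E(u\cdot W)^2=E(u\cdot Au)\le(E\,\mathrm{tr}A^2)^{1/2}=o(n).$$

To bound $|W|$ from below, take $g$ as in (4.5) and put $g_j=g(S^jY)$. Except at a bounded number of indices, $g_j$ is a function of $X_n$. For those $j$ where it is,

$$E(g_j-m_{n,j})^2=E(Z_j-g_j)^2-E(Z_j-m_{n,j})^2\le\epsilon^2.$$

By the ergodic theorem, $n^{-1}\sum_j(Z_j-g_j)^2$ converges to a limit that is at least $\rho(P)$. The triangle inequality, Markov's inequality and $\epsilon\downarrow0$ give (4.7).

Apply (4.7) to a rational point that comes within $1/n$ of the infimum defining $CR_n(C_n)$. On the coverage event this gives the circumradius bound. For a ball that covers $\xi_n$, the geometric loss is at least $2n^{-1/2}$ times the distance from its center to $\xi_n$. Thus (4.7) also gives the last assertion of the theorem.

*Volume.* We may assume that $I=I(P)$ is finite. Let $\ell_n$ be the log-density of the law of $(X_n,E_n)$ with respect to the product of its marginals, evaluated at $(X_n,E_n)$. Then $E\ell_n=I_n\le nI$. Also $Ee^{-\ell_n}\le1$, so the negative part of $\ell_n$ has expectation at most one.

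For $a<I$, construct $F_n$ as in the preceding proof. By (4.6), $E\exp\{F_n(X_n,E_n)-\ell_n\}\le1$. By the ergodic theorem, $F_n(X_n,E_n)/n$ converges to a limit greater than $a$. Hence $\Pr(\ell_n\le na)\to0$. It follows that the negative part of $\ell_n/n-I$ tends to zero in mean. Since $E\ell_n/n\le I$, so does the positive part.

The conditional density of $\xi_n$ given $X_n$, evaluated at the true signal, is $e^{\ell_n}\phi_n(E_n)$. With probability tending to one, it is at most $(2\pi e)^{-n/2}e^{n(I+\epsilon)}$. Integrating over $C_n$ gives

$$\Pr\big[\xi_n\in C_n,\ \mathrm{vol}(C_n)\le(2\pi e)^{n/2}e^{-n(I+2\epsilon)}\big]\le e^{-n\epsilon}+o(1).$$

Since $\epsilon>0$ is arbitrary, the volume bound follows. ∎

**Proof of Theorem 3.3.** The upper bound follows from Theorem 3.1, applied along subsequences, and Theorem 2.2(b).

For the lower bound, let $\theta$ be a uniformly random permutation of $\xi_n$, and put $X=\theta+E_n$. By equivariance, coverage and geometric loss have the same distribution under this prior as at $\xi_n$. It suffices to construct $\theta'$ such that $(\theta',X)$ has the law of $(\theta,X)$ and $n^{-1}|\theta-\theta'|^2$ exceeds any given number below $\gamma_1(G)$ with probability arbitrarily close to one.

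Let $G_n$ be the empirical distribution of the coordinates of $\xi_n$. Fix $\epsilon>0$. Partition the line into $L$ cells: finitely many intervals of length at most $\epsilon$, and one remainder cell whose $G_n$-mass is at most $\epsilon^2$ for all $n$. A bar will denote the vector of cell labels. Let $Q$ be the law of $(\bar\theta,X)$. Let $Q_0$ be its law when the $\theta_j$ are instead i.i.d. $G_n$. Their relative entropy satisfies

$$KL(Q\,\|\,Q_0)\le L\log(n+1)+n\epsilon^2/2+n\epsilon^2. \tag{4.8}$$

Indeed, under $Q$ the labels are uniform on a type class whose $Q_0$-probability is at least $(n+1)^{-L}$. Given the labels, the observations in different cells are independent under both laws. A bounded cell with $s$ members contributes at most $s\epsilon^2/2$, by convexity of relative entropy. In a remainder cell with $s$ members, sampling without replacement is sampling with replacement conditioned on an event of probability $s!/s^s\ge e^{-s}$. That cell contributes at most $s$.

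For large $n$, (4.8) is at most $2n\epsilon^2$. By the chain rule, so is the $Q$-expected relative entropy between the two conditional laws of the labels given $X$. Under $Q_0$ this conditional law is a product. It is the law of $\bar\zeta$, where $\zeta_j=q_{n,X_j}(V_j)$, $q_{n,x}$ is the posterior quantile function for $G_n$, and the $V_j$ are i.i.d. uniform and independent of $X$.

Marton's (1986) inequality states that any law $\mu$ on $n$-tuples from a finite set can be coupled to a product law $\nu$ so that the expected fraction of disagreements is at most $[KL(\mu\,\|\,\nu)/(2n)]^{1/2}$. We can therefore couple $\theta$ and $V$, conditionally on $X$, so that

$$E\,\#\{j:\bar\theta_j\ne\bar\zeta_j\}\le n\epsilon.$$

Let $H(\cdot\mid X,V)$ be the conditional law of $\theta$ in this coupling. Draw $\theta'$ from $H(\cdot\mid X,1-V)$, and put $\zeta_j'=q_{n,X_j}(1-V_j)$. Then $(\theta',X,1-V)$ has the same law as $(\theta,X,V)$. With $c(y)=\min(y^2,M^2)$,

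$$E\,n^{-1}\sum_j|c(\theta_j-\theta_j')-c(\zeta_j-\zeta_j')|\le4M\epsilon+2M^2(\epsilon+\epsilon^2). \tag{4.9}$$

Up to a permutation, the pairs $(X_j,V_j)$ are independent, and the $X_j$ have average density $G_n*\phi_1$. Hence $n^{-1}\sum_jc(\zeta_j-\zeta_j')$ has variance at most $M^4/n$ and mean

$$\int\!\!\int_0^1c\big(q_{n,x}(v)-q_{n,x}(1-v)\big)\,dv\,(G_n*\phi_1)(x)\,dx.$$

For each $x$ the posteriors converge weakly, so their quantile functions converge almost everywhere. The densities $G_n*\phi_1$ converge in $L^1$. The mean therefore converges to the same expression for $G$, which increases to $\gamma_1(G)$ as $M\to\infty$. Choose $M$ large, then $\epsilon$ small, and apply Markov's inequality to (4.9). ∎

**Proof of Theorem 3.4.** As before, it suffices to consider nonrandom $x_n$ and $t_n$ with $\xi_n,t_n\in D_n(x_n)$. By Lemma 1, along subsequences, the empirical laws of $(j/n,S^j\xi_n)$ and $(j/n,S^jt_n)$ have a common limit. Both have uniformly integrable squared coordinates.

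For $n\ge2k+1$, $R_n(g,t)$ is a sum of at most $m$ terms of the form

$$n^{-1}\sum_{j/n\in J}f(t_{j-k},\ldots,t_{j+k}),\qquad f(z)=\int[g_J(x)-z_0]^2\phi_{2k+1}(x-z)\,dx.$$

Here $J$ is an interval and $g_J$ is the rule used on it. Differentiating under the integral gives $|f(z)|+|\nabla f(z)|\le M'(1+|z|^2)$, where $M'$ depends only on $k$ and $M$.

Uniform integrability allows us to truncate these functions continuously to a compact set. The Arzelà–Ascoli theorem then reduces them to a finite family, with arbitrarily small uniform error. Since the points $j/n$ are equally spaced, the endpoints of $J$ can likewise be restricted to a finite grid. For each of the finitely many remaining terms, the values at $t_n$ and $\xi_n$ have the same limit. ∎

**Proof of Theorem 3.5.** The calculation in (4.3) gives $ET_{n,F}\le3/n$ at the true signal and error law. Markov's inequality gives the coverage.

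By the ergodic theorem, the empirical law of signal and data converges almost surely to that of $(\eta,Y)$. Fix a path on which it does. Take $t_n\in C_{n,I}$, with corresponding $F_n\in\mathcal F$. Every subsequence has a further subsequence along which $F_n$ converges to some $F'\in\mathcal F$ and the empirical law of $(\xi_n,t_n,X_n)$ converges to that of a stationary triple $(\eta,\eta',Y)$.

Periodic extension affects only $l$ residuals, and $h$ is continuous. The characteristic-function argument in Lemma 1 thus shows that the limiting residuals are i.i.d. $F'$ and independent of $\eta'$. The triple is admissible. Compactness of $K$ gives $n^{-1}|t_n-\xi_n|^2\to E|\eta_0-\eta_0'|^2$ along this subsequence, which proves (3.13).

For the lower bound, fix $a<\gamma(P,F)$. Choose an admissible triple with $E|\eta_0-\eta_0'|^2>a$, and decompose it into ergodic components. Almost every component has the given ergodic marginal $(\eta,Y)$. The joint law of $\eta'$ and its residuals is the product of a stationary law $P'$ and an i.i.d. law. Its ergodic components are the products of the ergodic components of $P'$ with that same i.i.d. law. By uniqueness of the ergodic decomposition, almost every component of the triple is therefore admissible. Choose an admissible component with $E|\eta_0-\eta_0'|^2>a$.

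Put $\xi_n'=(\eta_1',\ldots,\eta'_{n+l})$. Given $\xi_n'$, the data follow (3.12) with signal $\xi_n'$ and an error law in $\mathcal F$. Hence $\Pr(\xi_n'\in C_n)\ge\alpha$. By the ergodic theorem, $n^{-1}|\xi_n-\xi_n'|^2>a$ with probability tending to one. Letting $a\uparrow\gamma(P,F)$ completes the proof. ∎
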